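# The price of adaptive levels in the generalized splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract** Adaptive splitting estimates a rare-event probability $\ell$ by retaining the best fraction $1/s$ of its particles at each stage. We determine, up to a power of $\ln(1/\ell)$, how many particles it needs in the worst case. Suppose that $s$ is a fixed integer, that the importance function has a continuous distribution, and that every Markov kernel dominates $1-\lambda$ times its stationary distribution. For the branching rule of the ADAM algorithm of Botev and Kroese, the answer is $\ell^{-\alpha}$ with $\alpha=\max\{0,\log_s(\lambda+\cdots+\lambda^s)\}$. For subset simulation the corresponding exponent is positive for every $\lambda>0$. The lower bound uses specially constructed, level-dependent reversible kernels. Their spectral gap can exceed any fixed number below one, so that $O(\ln(1/\ell))$ particles suffice with well-placed fixed levels. A second example uses independent inputs and the ordinary systematic Gibbs sampler. On it ADAM needs order $1/\ell$ particles, while fixed levels again need only $O(\ln(1/\ell))$.

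**Keywords** Generalized splitting · Adaptive multilevel splitting · Subset simulation · Rare-event probability estimation · Gibbs sampler · Sample complexity · Minorization · Spectral gap

## 1 Introduction

The *Generalized Splitting* (GS) algorithm of Botev and Kroese (2012) carries the splitting idea of Kahn and Harris (1951) over to static probabilities of the form

$$\ell=\ell(\gamma)=\mathbb P_f(S(\mathbf X)\ge\gamma).$$

Particles are driven through increasing levels of $S$ by Markov kernels that preserve the corresponding conditional distributions. When the levels are fixed in advance, the estimator is unbiased however slowly the kernels mix. Good levels are seldom known, so in practice each level is read off the current particles as an empirical quantile. This is done in the ADAM algorithm of Botev and Kroese, in *subset simulation* (Au and Beck 2001), and in *adaptive multilevel splitting* (Cérou et al. 2012). Botev and Kroese noticed some bias in ADAM on large problems and advised using it as a pilot run for GS.

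Later theory suggests that adaptive levels cost little. With exact conditional sampling the bias is of order $1/N$, where $N$ is the number of particles, and suitable variants have no bias at all (Cérou et al. 2012; Bréhier et al. 2015). Unbiased variants also exist for dynamic models (Bréhier et al. 2016). For Metropolis-type kernels, under regularity conditions, Cérou and Guyader (2016) prove a central limit theorem with the same variance as for optimally placed fixed levels. There $\ell$ is fixed and $N\to\infty$.

Finite-sample bounds for sequential Monte Carlo under spectral conditions, such as those of Schweizer (2012) and Le Fay et al. (2026), concern distributions chosen in advance. Giraud and Del Moral (2017) treat adaptive tempering. The closest adaptive result is that of Marion et al. (2025), who select each distribution from finitely many candidates and run every kernel to a total variation accuracy of order $1/N$ or better. These results leave open how $N$ must grow with $1/\ell$ when the levels are empirical quantiles and the quality of the kernels stays fixed.

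This paper answers that question for a fixed integer splitting factor $s$ and a continuous distribution of $S(\mathbf X)$.

First, we give a monotone function of $O(\ln(1/\ell))$ independent inputs on which ADAM with the systematic Gibbs sampler returns at least a constant times $1/N$. This happens with high probability for every large $N$ up to order $1/\ell$. With the same kernels, fixed-level GS has relative variance $O(\ln(1/\ell)/N)$.

Second, if every kernel dominates $1-\lambda$ times its stationary distribution, then $O(\ell^{-\alpha}\ln^6(1/\ell))$ particles suffice for fixed accuracy and confidence. The exponent $\alpha$ is an explicit function of $\lambda$, $s$ and the branching rule. No continuity of the kernels in the level is needed.

Third, order $\ell^{-\alpha}$ particles are necessary in the worst case over such kernels, which may depend on the level in any way. This remains true for reversible kernels with a spectral gap close to one. It also remains true when the particle that defines the level is discarded, a modification that reduced the bias in the experiments of Salomone et al. (2018, Remark 2).

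The failure has a simple cause. The particle that defines a level lies on the boundary of the level set, and its close relatives can lie next to it. Stationarity says almost nothing about moves from such points, so a kernel may send them straight into the rare set. Their descendants then multiply until they end the run. The exponent $\alpha$ measures the largest possible growth rate of such a family.

Section 2 describes the algorithms, and Sect. 3 gives the Gibbs example. The upper and lower bounds are proved in Sects. 4 and 5. In Sect. 6 we show that the failure carries over to GS with an ADAM pilot run, and we give a remedy.

## 2 Splitting with fixed and adaptive levels

Let $\mathbf X$ be a random vector with distribution $f$. Throughout, the *score* $S(\mathbf X)$ has a continuous distribution. Write $\ell(u)=\mathbb P_f(S(\mathbf X)\ge u)$, and let $f_u$ be the conditional distribution of $\mathbf X$ given $S(\mathbf X)\ge u$. A *problem* consists of $f$, $S$, a target $\gamma$ with $0<\ell=\ell(\gamma)<1$, and Markov kernels $\kappa_u$, $u<\gamma$, jointly measurable in $u$ and the state. The kernel $\kappa_u$ acts on $\{S\ge u\}$ and leaves $f_u$ invariant.

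Fix an integer $s\ge2$, and put $L=\lceil\log_s(1/\ell)\rceil$ and $\gamma_0=-\infty$. A parent $\mathbf x$ produces offspring $\mathbf Y_1,\dots,\mathbf Y_s$ at level $u$ by one of three *branching rules*.

- *Chain.* $\mathbf Y_j\sim\kappa_u(\cdot\mid\mathbf Y_{j-1})$ with $\mathbf Y_0=\mathbf x$, as in GS and ADAM.
- *Star.* The $\mathbf Y_j\sim\kappa_u(\cdot\mid\mathbf x)$ are independent, as in fixed effort GS.
- *Seeded chain.* $\mathbf Y_1=\mathbf x$ and $\mathbf Y_j\sim\kappa_u(\cdot\mid\mathbf Y_{j-1})$ for $j\ge2$, as in subset simulation.

The number $d_j$ of moves from $\mathbf x$ to $\mathbf Y_j$ is $j$, $1$ and $j-1$, respectively. Define

$$a(\lambda)=\sum_{j=1}^s\lambda^{d_j},\qquad \alpha=\max\{0,\log_s a(\lambda)\}.\tag{1}$$

**Algorithm 2.1** (GS with fixed levels) The inputs are $N$ and levels $\gamma_1\le\cdots\le\gamma_k<\gamma$.

1. *Initialization.* Generation 0 consists of $N$ independent draws from $f$.
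2. *Branching.* For $t=1,\dots,k$, every particle of generation $t-1$ with score at least $\gamma_t$ independently produces $s$ offspring at level $\gamma_t$. These form generation $t$.
3. *Estimation.* Let $N_k(u)$ count the particles of generation $k$ with score at least $u$. Return $\widehat\ell_{\rm GS}=N_k(\gamma)/(Ns^k)$.

**Algorithm 2.2** (Adaptive splitting) The inputs are $N=ns$, with $n$ an integer, and $\theta\in[0,1]$.

1. *Initialization.* Generation 0 consists of $N$ independent draws from $f$. Set $t=0$.
2. *Selection.* Rank the scores of generation $t$ as $S_{(1)}\ge\cdots\ge S_{(N)}$, breaking ties by the particles' labels. The first $n$ particles are the *survivors*, and those of ranks $n$ and $n+1$ are the *pivots*. Set $\gamma_{t+1}=\theta S_{(n)}+(1-\theta)S_{(n+1)}$.
3. *Stopping.* Let $F_t(u)$ be the fraction of generation $t$ with score at least $u$. If $\gamma_{t+1}\ge\gamma$, set $\tau=t$ and return $\widehat\ell=s^{-\tau}F_\tau(\gamma)$.
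4. *Branching.* Every survivor independently produces $s$ offspring at level $\gamma_{t+1}$. These form generation $t+1$. Increase $t$ and go to Step 2.

If the algorithm never stops, set $\tau=\infty$ and $\widehat\ell=0$. In the absence of ties, the chain rule with $\theta=1$ is exactly ADAM with $\varrho=1/s$ (Botev and Kroese 2012, Algorithm 4.1). Ties have probability zero in both of our examples. The choice $\theta=0$ puts the level at the best discarded particle.

For $t<\tau$, every particle of generation $t$ in the rare set $\{S\ge\gamma\}$ survives. At $t=\tau$ all survivors lie in the rare set, so that

$$\widehat\ell\ge s^{-\tau-1}.\tag{2}$$

We use two mixing conditions, each required for all $u<\gamma$.

- $(\mathrm D_\lambda)$, for $0<\lambda\le1$: $\kappa_u(\cdot\mid\mathbf x)\ge(1-\lambda)f_u(\cdot)$ whenever $S(\mathbf x)\ge u$.
- $(\mathrm G_\beta)$, for $0<\beta<1$: $\|\kappa_uh\|\le\beta\|h\|$ for every $h\in L^2(f_u)$ with mean zero.

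The first is Doeblin's condition, and $(\mathrm D_1)$ always holds. For reversible kernels the second says that the absolute spectral gap is at least $1-\beta$.

For comparison we record that a large gap makes fixed levels efficient. The proof is an $L^2$ stability argument of the kind used by Schweizer (2012). Call the levels *balanced* if $\omega_t=s^t\ell(\gamma_t)\in[3/4,5/4]$ for all $t\le k$.

**Proposition 2.1** (Variance with fixed levels) *Assume $(\mathrm G_\beta)$ with $a(\beta)^2<s$; any $\beta\le1/(3s)$ will do. There is $C=C(s,\beta)$ such that, for balanced levels and $u\ge\gamma_k$,*

$$\mathbb EN_k(u)=Ns^k\ell(u),\qquad \operatorname{Var}N_k(u)\le C(k+1)N.$$

*In particular, $k=L-1$ and $\ell(\gamma_t)=s^{-t}$ give $\operatorname{Var}(\widehat\ell_{\rm GS})/\ell^2\le Cs^2L/N$.*

*Proof* Write $f_t=f_{\gamma_t}$. By invariance, generation $t$ has mean measure $N\omega_tf_t$, which gives the expectation. Define

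$$h_k=I\{S\ge u\},\qquad h_{t-1}=I\{S\ge\gamma_t\}\sum_j\kappa_{\gamma_t}^{d_j}h_t .$$

Then $\mu=\omega_tf_t(h_t)=s^k\ell(u)\le5/4$ for every $t$. Put $q_t=\omega_tf_t(h_t^2)$. Separating $h_t$ into its mean and its centered part gives

$$q_{t-1}\le\frac{s\mu^2}{\omega_t}+\frac{a(\beta)^2}{s}q_t\le3s+\frac{a(\beta)^2}{s}q_t .$$

Since $q_k=\mu$, all $q_t$ are at most $3s/(1-a(\beta)^2/s)$. The sums of $h_t$ over generation $t$ form a martingale ending in $N_k(u)$. Its initial variance is at most $Nq_0$. Different parents branch independently, so by the Cauchy–Schwarz inequality its $t$-th increment has variance at most $sNq_t$. □

## 3 Failure of ADAM with the Gibbs sampler

*Example 3.1* (A monotone function of independent inputs) Let $M=s^L$ with $L\ge1$, and let $m=\lceil160\ln M\rceil$. The components of $\mathbf X=(W,U_1,\dots,U_m,V)$ are independent and uniform: $W$ on $[0,1)$, each $U_i$ on $\{0,1\}$, and $V$ on $\{0,\dots,M-1\}$. Write $|U|=\sum_iU_i$ and call $\{|U|\ge5m/8\}$ the *trap*. Define

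$$S(\mathbf X)=\begin{cases}V+2^{-m}\bigl(W+\sum_{i=1}^m2^{i-1}U_i\bigr)&\text{outside the trap},\\ M+W&\text{in the trap},\end{cases}$$

and take $\gamma=M-1$. The score is nondecreasing in every component. By Hoeffding's inequality the trap has probability at most $e^{-m/32}\le M^{-5}$, so $M^{-1}\le\ell\le M^{-1}+M^{-5}$. The kernel $\kappa_u$ is one Gibbs sweep for $f_u$ in the order $W,U_1,\dots,U_m,V$. This is the kernel (7) of Botev and Kroese (2012).

**Proposition 3.1** (Separation of GS and ADAM) *Consider Example 3.1 with the chain rule.*

(i) *With the levels $\gamma_t=M-s^{L-t}$, $1\le t<L$, we have $\operatorname{Var}(\widehat\ell_{\rm GS})/\ell^2\le sL/N$.*

(ii) *For every $\delta>0$ there are $c>0$ and $N_0$, depending only on $s$ and $\delta$, such that Algorithm 2.2 with $\theta=1$ satisfies $\mathbb P(\widehat\ell\ge c/N)\ge1-\delta$ whenever $N_0\le N\le M$.*

*Proof* (i) The estimator is the average of $N$ independent copies of a variable $\xi\in[0,1]$, one for each initial particle. Let $\xi_0$ be the same variable when the first formula for $S$ is used everywhere. The level sets are then $\{V\ge\gamma_t\}$, and each sweep gives an exact independent draw. Hence $s^{L-1}\xi_0$ is generation $L-1$ of a branching process with $\mathsf{Bin}(s,1/s)$ offspring and $\mathsf{Ber}(1/s)$ initial size. It follows that $\mathbb E\xi_0=1/M$ and $\operatorname{Var}\xi_0=(s-1)L/M^2$.

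The two runs can be coupled to agree until a particle falls in the trap. The run defining $\xi_0$ produces $L$ particles on average, so $\mathbb P(\xi\ne\xi_0)\le LM^{-5}$. Thus

$$\operatorname{Var}\xi\le\mathbb E(\xi-1/M)^2\le(s-1)L/M^2+LM^{-5}\le sL\ell^2 .$$

(ii) Let $t_0$ be a constant to be chosen, and put $j_*=\lceil\log_sN\rceil+1$.

*The levels rise.* Let $k_0=M$ and $k_t=M-\lfloor\gamma_t\rfloor$. A sweep at level $\gamma_t$ either ends in the trap or draws $V$ uniformly from a set $\{v,\dots,M-1\}$ with $v\ge\lfloor\gamma_t\rfloor$. Given the past, its result therefore has score at least $M-\lceil2k_t/3\rceil$ with probability at least $2/3$. The same holds in generation 0. Except with probability $e^{-N/18}$, at least $N/2\ge n$ particles reach this score, and then $k_{t+1}\le\lceil2k_t/3\rceil$. Hence, except with probability $(t_0+1+j_*)e^{-N/18}$,

$$k_t/M\le(2/3)^t+2/M\quad\text{for all }t\le\min\{\tau,\,t_0+1+j_*\}.\tag{3}$$

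*A pivot enters the trap.* Every update of a bit gives 1 with conditional probability at least $1/2$. So, except with probability $NM^{-5}$, all particles of generation $t_0$ have $|U|\ge3m/8$. Suppose $\tau>t_0$. The last survivor $\mathbf x$ of generation $t_0$ has score exactly $\gamma_{t_0+1}<\gamma$, so it lies outside the trap.

Consider the first sweep from $\mathbf x$. When $U_i$ is updated, $U_{i+1},\dots,U_m,V$ still agree with $\mathbf x$. Changing $U_i$ from 1 to 0 thus gives either a trap state or a score below the level. Consequently, while the state is outside the trap, ones are kept and zeros are replaced by fair bits. Once in the trap, it cannot leave during this sweep. If $|U|\ge3m/8$ at $\mathbf x$, the sweep misses the trap with probability at most

$$\mathbb P\bigl(|U|+\mathsf{Bin}(m-|U|,1/2)<5m/8\bigr)\le e^{-m/80}\le M^{-2}.$$

*Its family grows.* Call a particle of generation $t$ *safe* if it is in the trap and has $V<\lfloor\gamma_t\rfloor$. States outside the trap with such a $V$ have score below $\gamma_t$. Hence a sweep from a safe particle, at this or a higher level, ends in the trap. A sweep at level $\gamma_t$ that ends in the trap draws $V$ uniformly from all $M$ values, and so gives an unsafe particle with probability $k_t/M$.

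Suppose that the first offspring of $\mathbf x$ is in the trap. If it is safe, it starts a family. The $s$ offspring of a member join the family if all of them are safe. Let $Z_j$ be the size of the family in generation $t_0+1+j$. Follow the weight $Z_j/s^j$ up to $j=j_*$, freezing it if the algorithm stops or the bound in (3) fails. The weight starts from 1, never increases, and has expected decrease at most $sk_t/M$ in generation $t$. By Markov's inequality it falls to $1/2$ or less with probability at most

$$4s(2/3)^{t_0}+4s(j_*+1)/M .$$

A weight above $1/2$ at $j=j_*$ would mean $Z_{j_*}>N$, which is impossible. Outside the listed exceptional events we therefore have $\tau\le t_0+j_*$, and (2) gives $\widehat\ell\ge s^{-t_0-3}/N$. Since $M\ge N$, choosing $t_0$ and then $N_0$ makes their total probability at most $\delta$. □

## 4 An upper bound on the sample size

We now show that $(\mathrm D_\lambda)$ limits the damage that the pivots can do. The proof combines two classical ideas. One is regeneration under a minorization condition (Nummelin 1978). The other is the sample compression argument of Littlestone and Warmuth (1986), which takes a union bound over the few observations that determine a data-dependent choice.

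**Lemma 4.1** (Accuracy of every generation) *Assume $(\mathrm D_\lambda)$. Let $T\ge1$ be an integer and $0<\delta<1$, and put $A=\sum_{j=0}^Ta(\lambda)^j$ and $\Lambda=\ln(Ns^T/\delta)$. For each branching rule and each $\theta$, with probability at least $1-\delta$,*

$$\sup_{u\ge\gamma_t}\Bigl|F_t(u)-\frac{\ell(u)}{\ell(\gamma_t)}\Bigr|\le36\Lambda\sqrt{\frac{sAT}N}\quad\text{for all }t\le\min\{\tau,T-1\}.\tag{4}$$

*Proof* Write $a=a(\lambda)$ and $\kappa_u=(1-\lambda)f_u+\lambda R_u$, where $R_u$ is a Markov kernel that preserves $f_u$.

*Construction.* Label all potential particles by a forest with $N$ roots in which each vertex has $s$ children. Generations $0,\dots,T-1$ contain at most $\Gamma=Ns^T$ vertices, and $\Gamma\ge\max\{4,T,N\}$. The *predecessor* of a non-root vertex is the parent or sibling from which the branching rule obtains it.

Roots are *fresh*. A vertex obtained by a move is fresh with probability $1-\lambda$, according to an independent coin. A copied seed is not fresh. In generation $t$, fresh vertices are drawn from $f_{\gamma_t}$ and the other moves use $R_{\gamma_t}$. Each vertex has its own independent uniform variable for this purpose. Its state is a measurable function of that variable, the level and, unless it is fresh, the state of its predecessor. We extend these functions arbitrarily to inadmissible inputs.

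Join each non-fresh vertex to its predecessor. We call the resulting components *clans*. Each clan has one fresh vertex, its *founder*, and the clans depend only on the coins.

*Step 1: clans are small.* Let $J$ be the number of children of a vertex that belong to its clan. Then $0\le J\le s$ and $\mathbb EJ=a$. The size of a clan, $j$ generations after its founder, is dominated by generation $Z_j$ of a branching process with offspring law $J$ and $Z_0=s$. By convexity, for $0<y<1/s$,

$$\ln\mathbb Ee^{yJ}\le\frac as(e^{sy}-1)\le\frac{ay}{1-sy}.$$

The numbers $y_j=1/(s(1+a+\cdots+a^j))$ satisfy $ay_j/(1-sy_j)=y_{j-1}$. Hence $\mathbb Ee^{y_jZ_j}\le e^{y_0s}=e$. Put $b=4sA\Lambda$. The probability that some clan has more than $b$ vertices in one of the first $T$ generations is at most $\Gamma Te^{1-4\Lambda}\le\delta/2$. From now on we condition on coins for which this does not happen.

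Let $\eta=\sqrt{4T\Lambda b/N}$. The right side of (4) equals $9\eta$, so we may assume $\eta\le1/2$.

*Step 2: a fixed list of pivots.* Fix $t<T$, a number $p\in\{1/N,\dots,(N-1)/N\}$, and a list $\sigma$ containing an ordered pair of vertices from each generation $0,\dots,t-1$. Mark the at most $2t$ clans that meet $\sigma$.

Compute levels $g_1,\dots,g_t$ recursively, with $g_0=-\infty$, as if the listed vertices were the pivots. This uses only the uniform variables of the marked clans, and we condition on those too. We disregard $\sigma$ unless $g_1\le\cdots\le g_t<\gamma$. Choose $u$ with $\ell(u)=p\,\ell(g_t)$.

Let $\mathcal C$ be an unmarked clan founded in generation $k\le t$, and compute its states with the levels $g$. Let $W_{\mathcal C}$ count its vertices in generation $t$ whose ancestors in generations $j=k,\dots,t-1$ have scores above $g_{j+1}$. All these ancestors belong to $\mathcal C$. Let $U_{\mathcal C}$ count those vertices that also have score at least $u$.

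The founder has law $f_{g_k}$. By invariance, the state of a vertex of $\mathcal C$ in generation $t$, restricted to the event that its ancestors pass, has law $(\ell(g_t)/\ell(g_k))f_{g_t}$. Therefore

$$\mathbb EU_{\mathcal C}=p\,\mathbb EW_{\mathcal C},\qquad 0\le U_{\mathcal C}\le W_{\mathcal C}\le b .$$

The same formula in earlier generations shows that, almost surely, no vertex of $\mathcal C$ whose ancestors pass has a score equal to the next level.

Let $I_{\mathcal C}$ indicate that the founder of $\mathcal C$ occurs in the actual run. Order the unmarked clans by the generation of their founders. Given our conditioning, $I_{\mathcal C}$ is determined by the earlier clans, while $(U_{\mathcal C},W_{\mathcal C})$ is independent of them. Set

$$U=\sum I_{\mathcal C}U_{\mathcal C},\qquad W=\sum I_{\mathcal C}W_{\mathcal C},\qquad \overline W=\sum I_{\mathcal C}\,\mathbb EW_{\mathcal C}.$$

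For $0\le\xi\le b$ and $|y|\le1/b$ we have $\mathbb Ee^{y\xi}\le\exp((y+y^2b)\mathbb E\xi)$. Apply this clan by clan with $y=\pm\eta/b$, and use Markov's inequality. Except with probability $4e^{-\eta^2N/b}=4e^{-4T\Lambda}$,

$$|U-p\overline W|\le\eta(\overline W+N),\qquad |W-\overline W|\le\eta(\overline W+N).\tag{5}$$

*Step 3: the actual pivots.* There are at most $TN\Gamma^{2T-2}\le\Gamma^{2T}$ triples $(t,p,\sigma)$. Hence (5) holds for all of them, except with probability $4\Gamma^{2T}e^{-4T\Lambda}\le\delta/2$.

Suppose $t\le\tau$, and let $\sigma$ be the actual list of pivots. Then $g_j=\gamma_j$ for $j\le t$. Thus $W$ counts the particles of generation $t$ in unmarked clans, and $U$ counts those with score at least $u$. Since $W\le N$, (5) gives $\overline W\le3N$ and then $|U-pW|\le8\eta N$. The marked clans contain at most $2Tb\le\eta N/4$ particles of this generation. Hence $|F_t(u)-p|\le8\eta+\eta/4$. Monotonicity extends the bound to all $u\ge\gamma_t$ at a further cost of $1/N\le\eta/4$. □

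**Proposition 4.1** (Sufficient sample size) *Assume $(\mathrm D_\lambda)$, and let $\varepsilon,\delta\in(0,1)$. Take $T=L+1$, with $A$ and $\Lambda$ as in Lemma 4.1. For each branching rule and each $\theta$, if*

$$N\ge72^2s^3AT^3\Lambda^2/\varepsilon^2,$$

*then $\mathbb P(|\widehat\ell/\ell-1|\le\varepsilon)\ge1-\delta$. For $\ell\le1/2$ the condition holds whenever $N\ge C\ell^{-\alpha}\ln^6(1/\ell)$, where $C=C(s,\varepsilon,\delta)$.*

*Proof* The right side of (4) is at most $\varepsilon/(2sT)$. We have $F_t(\gamma_{t+1})\ge1/s$, and $F_t(u)\le1/s$ for $u>\gamma_{t+1}$. Since $\ell(\cdot)$ is continuous, (4) gives

$$\Bigl|\frac{s\,\ell(\gamma_{t+1})}{\ell(\gamma_t)}-1\Bigr|\le\frac\varepsilon{2T}.$$

If generation $T-1$ is produced, then $\ell(\gamma_T)\le e^{1/2}s^{-T}<\ell$. Hence $\tau\le T-1$. As $F_\tau(\gamma)\ge1/s$, the ratio $\ell/(\ell(\gamma_\tau)F_\tau(\gamma))$ is also within $\varepsilon/(2T)$ of 1. Multiplying these at most $T$ factors gives $1-\varepsilon/2\le\ell/\widehat\ell\le e^{\varepsilon/2}$, which proves the first claim. The second follows from $A\le(T+1)s^2\ell^{-\alpha}$. □

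The case $\lambda=1$ needs no mixing assumption and has $\alpha=1$. Example 3.1 is therefore as hard as any problem can be, up to logarithms.

## 5 A matching lower bound

The Gibbs example has a slowly mixing trap, and its analysis uses $\theta=1$. The next example satisfies both mixing conditions and works for every $\theta$.

*Example 5.1* (A thin path from the boundary into the rare set) Fix $\lambda\in(0,1]$ and $\beta\in(0,1)$, and let $\ell$ be small. Take $f$ uniform on $(0,1]$, $S(x)=-x$ and $\gamma=-\ell$. The level $-r$, for $\ell<r\le1$, has level set $(0,r]$.

Put $K=\lceil64/\beta^2\rceil$ and $m=2sL$. Divide $(0,1]$ into *cells* $((j-1)w,jw]$, where $1/w$ is an integer. Let $B_1,\dots,B_m$ be consecutive intervals starting at 0, with lengths

$$|B_i|=w\lceil\ell^{-2}\rceil K^{i-1}.$$

Choose $w$ so small that their total length $\Delta$ is at most $\ell^4$. They all lie in the rare set. Given $r$, let $r'$ be the largest multiple of $w$ strictly below $r$. Define the *edge* $B_0=(r',r]$ and the *bulk* $B_{m+1}=(\Delta,r']$. For small $\ell$ we have $|B_{m+1}|\ge r/2$ and $|B_{i+1}|\ge K|B_i|$ for $0\le i\le m$.

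Set $\phi_0=|B_0|$ and $\phi_i=|B_i|-\phi_{i-1}$ for $1\le i\le m$, so that $0<\phi_i\le|B_i|$. The kernel $R$ moves as follows.

- From $B_i$, $0\le i\le m$, it goes to a uniform point of $B_{i+1}$ with probability $\phi_i/|B_i|$. Otherwise it goes to a uniform point of $B_{i-1}$.
- From the bulk it goes to a uniform point of $B_m$ with probability $\zeta=\phi_m/|B_{m+1}|$, and to a uniform point of the current cell with probability $\beta/2$. Otherwise it goes to a uniform point of the bulk.

The kernel at level $-r$ is $\kappa=(1-\lambda)\,\mathsf U(0,r]+\lambda R$. It satisfies $(\mathrm D_\lambda)$, and it is reversible because its density is symmetric.

To verify $(\mathrm G_\beta)$, write

$$R=P+\tfrac\beta2\Pi_1+\bigl(1-\tfrac\beta2-\zeta\bigr)\Pi_2 .$$

Here $\Pi_1$ is the orthogonal projection onto the span of the indicators of bulk cells, and $\Pi_2$ is the projection onto the indicator of the bulk. The operator $P$ vanishes on the orthogonal complement of the indicators of $B_0,\dots,B_{m+1}$. On their normalized versions it is tridiagonal, with zero diagonal and entries $\phi_i/\sqrt{|B_i||B_{i+1}|}\le K^{-1/2}$. Thus $\|P\|\le\beta/4$. If $h$ has mean zero, its integral over the bulk is minus its integral over a set of length at most $2\Delta$. Hence $\|\Pi_2h\|\le2\ell^{3/2}\|h\|\le\beta\|h\|/4$ for small $\ell$. The three bounds sum to $\beta$.

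**Proposition 5.1** (Necessary sample size) *Fix a branching rule with $a(\lambda)>1$. For every $\delta>0$ there are $c>0$ and $N_0$, depending only on the rule and on $s,\lambda,\beta,\delta$, such that in Example 5.1, for every $\theta\in[0,1]$,*

$$\mathbb P\bigl(\widehat\ell\ge cN^{-1/\alpha}\bigr)\ge1-\delta\quad\text{whenever }N_0\le N\le\ell^{-\alpha}.$$

The main task is to show that the two pivots share a cell with probability bounded away from zero. The last survivor then lies in the edge, whatever the value of $\theta$. We begin with a fact about random orders.

**Lemma 5.1** (A cut falls inside a cluster) *Let $c_0\in(0,1)$. Suppose that $N'\le N$ objects are grouped into clusters, of which at least $c_0N$ are singletons and at least $c_0N$ are larger. Line up the clusters in uniformly random order. Let $k$ be an integer with $c_0N\le k\le N'-c_0N$. If $N$ is large in terms of $c_0$, then ranks $k$ and $k+1$ belong to the same cluster with probability at least $c_1=c_1(c_0)>0$.*

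*Proof* Order the clusters by independent uniform marks in $[0,1]$. Put $\nu=c_0/8$ and $h=\nu c_0N/2$. Let $G$ be the event that each of $[0,\nu]$ and $[1-\nu,1]$ carries fewer than $c_0N$ objects, and that the second carries at least $h$ singletons and at least $h$ larger clusters. The inequalities of Markov and Chebyshev give $\mathbb P(G)\ge1/2$ for large $N$.

Let $D$ be the event that a cluster ends at rank $k$. On $D\cap G$ that cluster has a mark above $\nu$ and is followed by at least $h$ clusters of each kind. Below, $A$ ranges over singletons and $B$ over larger clusters. Exchanging the marks of $A$ and $B$ gives

$$\sum_{A,B}\mathbb P(A\text{ has rank }k,\ B\text{ follows }A)=\sum_{A,B}\mathbb P(B\text{ starts at }k,\ A\text{ follows }B)\le N\,\mathbb P(D^c).$$

Conditioning on all marks except that of $A$ gives

$$\sum_{A,B}\mathbb P(B\text{ ends at }k,\ \text{its mark exceeds }\nu,\ A\text{ follows }B)\le\frac1\nu\sum_{A,B}\mathbb P(B\text{ ends at }k+1)\le\frac N\nu\,\mathbb P(D^c).$$

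The two left sides add up to at least $h\,\mathbb P(D\cap G)$. Hence

$$\frac12\le\mathbb P(G)\le\Bigl(1+\frac{2(1+1/\nu)}{\nu c_0}\Bigr)\mathbb P(D^c).\qquad□$$

*Proof of Proposition 5.1* We use the forest and coins of Lemma 4.1, continued through all generations. Note that $\ell\le1/N$, because $\alpha\le1$. All limits are as $N\to\infty$, uniformly in $\ell\le1/N$ and $\theta$. Put $r_0=1$ and $r_t=-\gamma_t$.

*Step 1: symmetry.* For $1\le t\le\tau$, let $z_t$ be the largest multiple of $w$ strictly below the positions of all pivots of generations $0,\dots,t-1$. Put $E_t=(\Delta,z_t]$. A *cluster* is the set of particles of generation $t$ in an occupied cell of $E_t$.

Permute the cells of $E_t$ by translations, and apply this permutation to all particles of generations $0,\dots,t$. In generations before $t$, the affected particles rank ahead of both pivots. The survivors, pivots and levels of those generations are therefore unchanged, and so is $E_t$. The permuted cells are bulk cells at every level used so far, and the kernels treat bulk cells alike. Thus, on each event $\{t\le\tau,\ z_t=z\}$, the permutation preserves the joint law of the particles and coins.

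Let $\mathcal G_t$ record the particles and all coins of generations $0,\dots,t$, up to these permutations. On $\{\tau<t\}$ we make no identification. Since $E_{t+1}\subseteq E_t$, the $\mathcal G_t$ form a filtration. Given $\mathcal G_t$, the clusters appear in uniformly random order.

*Step 2: there are many clusters of each kind.* Let $H_t\in\mathcal G_t$ be the event that $t\le\tau$, that at most $n/2$ particles of generation $t$ lie outside $E_t$, and that there are at least $c_0N$ singleton clusters and $c_0N$ larger ones. We claim that, for some $c_0\in(0,1/(2s)]$ not depending on $t$,

$$\mathbb P(\{t\le\tau\}\setminus H_t)\to0\quad\text{for each fixed }t\ge1.\tag{6}$$

The assertions in the rest of this step hold on $\{t\le\tau\}$, outside an event whose probability tends to zero.

Apply Lemma 4.1 with $(\mathrm D_1)$, $T=t+1$ and failure probability $1/N$. For each $k\le t$, the empirical distribution function of generation $k$ is uniformly within $o(1)$ of that of $\mathsf U(0,r_k]$. Hence $r_k$ and $z_k$ both equal $s^{-k}(1+o(1))$ for $1\le k\le t$. It follows that all but $o(N)$ particles of generation $k$, and all but $o(N)$ of their parents, lie in $E_k$.

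A move from the bulk is *local* (uniform on the current cell) with probability $\lambda\beta/2$. It is *far* (uniform on the bulk) with probability at least $1/4$, and otherwise it leaves the bulk. A *collision* occurs when an initial draw or a non-local move lands in a bulk cell that some earlier particle has occupied. For generation 0, all cells count as bulk cells here. The probability of a collision up to generation $t$ is at most $(t+1)^2N^2\cdot2w/\ell$, which tends to zero. So we may exclude collisions.

Call a particle *new* if it is an initial draw, or the last offspring of a bulk parent all of whose moves were far. In the absence of collisions, a new particle is the only particle of its generation in its cell. Each bulk parent independently produces a new particle of generation $k$ in $(\Delta,r_k/(2s)]$ with probability at least $4^{-s}/(4s)$. By Chebyshev's inequality, every generation $k\le t$, including $k=0$, has at least $c_2N$ new particles in this interval, where $c_2=4^{-s}/(16s^2)$.

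For $k=t$ these particles are singleton clusters. For $k=t-1$ they are survivors in distinct cells of $E_t$. Each such survivor independently makes only local moves with probability at least $(\lambda\beta/2)^s$, and then its cell contains at least $s\ge2$ particles of generation $t$. This proves (6) with $c_0=c_2(\lambda\beta/2)^s/2$.

On $H_t$, the pivots have ranks $k$ and $k+1$ among the particles in $E_t$, where now $k$ is $n$ minus the number of particles in $(0,\Delta]$. This number is $\mathcal G_t$-measurable, and at least $n/2$ particles of $E_t$ lie on each side of the cut. Lemma 5.1 gives

$$\mathbb P(\text{the pivots of generation }t\text{ share a cell}\mid\mathcal G_t)\ge c_1\quad\text{on }H_t.\tag{7}$$

*Step 3: a growing family is started.* Let $(Z_j)$ be a branching process with $Z_0=1$ and the offspring law $J$ of Lemma 4.1, whose mean is $a=a(\lambda)>1$. It survives with probability $p_\infty>0$. Since $J$ is bounded, $Z_j/a^j$ converges to a limit that is almost surely positive on survival (Athreya and Ney 1972, Chap. I).

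Choose an integer $I$ with $(1-c_1\lambda p_\infty)^I\le\delta/4$. Then choose $j_0$ and $v\in(0,1)$ with

$$\mathbb P\bigl(Z_{j_0}>0,\ \inf_jZ_j/a^j<v\bigr)\le\delta/(4I).\tag{8}$$

We make trials at the times $t_i=i(j_0+1)$, $i=1,\dots,I$. If $t_i\le\tau$, consider the last survivor of generation $t_i$, and let $y_i$ be its first child in the forest that is obtained by a move. Let $Z^{(i)}_j$ count the descendants of $y_i$, $j$ generations later, that belong to the clan of $y_i$. This is a copy of $(Z_j)$, independent of the coin of $y_i$ and of everything up to generation $t_i$.

Trial $i$ *succeeds* if $t_i\le\tau$, the pivots of generation $t_i$ share a cell, $y_i$ is not fresh, and $Z^{(i)}_{j_0}>0$. This event belongs to $\mathcal G_{t_i+j_0+1}$. By (7), its conditional probability given $\mathcal G_{t_i}$ is at least $c_1\lambda p_\infty$ on $H_{t_i}$. So the probability that all $H_{t_i}$ hold and all trials fail is at most $\delta/4$. Together with (6) and (8), this shows that for large $N$, with probability at least $1-3\delta/4$, one of the following holds:

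- $\tau\le t_I$;
- $\tau>t_I$, and some trial $i$ succeeds with $Z^{(i)}_j\ge va^j$ for all $j$.

*Step 4: the family ends the run.* Let $j_*=\lceil\log_a(N/v)\rceil$. The assumption $N\le\ell^{-\alpha}$ gives $\log_aN\le L$, so $t_I+1+j_*\le2L$ for large $N$. The kernel $R$ moves from $B_1$ to $B_0$ with probability at most $\ell^2$. Such a move occurs up to generation $2L$ with probability at most $2LN\ell^2\le2L\ell\le\delta/4$, and we exclude this event.

Suppose the second alternative holds. The level $r_{t_i+1}$ lies in the common cell of the two pivots, so the last survivor is in the edge. As $y_i$ is not fresh, it lands in $B_1$. The vertices counted by $Z^{(i)}_j$, for $j\le j_*$, are obtained from $y_i$ by at most $sj<m$ moves of $R$. They therefore stay in $B_1\cup\cdots\cup B_m$, inside the rare set. By induction, they all occur and survive for as long as the algorithm continues. But $Z^{(i)}_{j_*}\ge N$ exceeds the number $n$ of survivors.

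Under either alternative, then, $\tau\le t_I+1+j_*$. By (2), $\widehat\ell\ge s^{-t_I-3}(v/N)^{1/\alpha}$. □

Fix $s$, $\lambda$, $\theta$ and a branching rule. Let $N^*(\ell)$ be the least positive integer such that $\mathbb P(|\widehat\ell/\ell-1|\le1/2)\ge3/4$ for all $N\ge N^*(\ell)$ divisible by $s$ and all problems of probability $\ell$ that satisfy $(\mathrm D_\lambda)$.

**Corollary 5.1** (Worst-case sample size) *There are constants $c,C>0$ such that, for all small $\ell$,*

$$c\,\ell^{-\alpha}\le N^*(\ell)\le C\,\ell^{-\alpha}\ln^6(1/\ell),$$

*with $\alpha$ given by (1). The same holds if the kernels must also be reversible and satisfy $(\mathrm G_\beta)$, for any fixed $\beta\in(0,1)$.*

*Proof* The upper bound is Proposition 4.1. The lower bound is trivial for $\alpha=0$. For $\alpha>0$, apply Proposition 5.1 with $\delta=1/2$ and the largest admissible $N$ for which its bound on $\widehat\ell$ is at least $2\ell$. □

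Thus the worst-case sample size is polynomial in $\ln(1/\ell)$ exactly when $a(\lambda)\le1$. For the chain rule this holds for all $\lambda\le1/2$, whatever the value of $s$. For the star rule it requires $\lambda\le1/s$. For the seeded chain it fails for every $\lambda>0$, because a family that keeps its seed cannot die out in the rare set. Table 1 gives some values.

**Table 1** The exponent $\alpha$ in (1) for $s=10$

| Rule | $\lambda=0.1$ | $\lambda=0.5$ | $\lambda=0.7$ | $\lambda=0.9$ | $\lambda=1$ |
|---|---|---|---|---|---|
| Chain | 0 | 0 | 0.36 | 0.77 | 1 |
| Star | 0 | 0.70 | 0.85 | 0.95 | 1 |
| Seeded chain | 0.05 | 0.30 | 0.51 | 0.81 | 1 |

## 6 Pilot runs

*Remark 6.1* (ADAM as a pilot) Suppose that the levels and factors $\varrho_t$ found by ADAM are passed to the GS algorithm of Botev and Kroese (2012, Algorithm 3.1) with sample size $N'$. The product of the factors is $\widehat\ell$. By the unbiasedness of GS (their Proposition 3.1), the expected number of points that reach $\gamma$, given the pilot, is at most $N'\ell/\widehat\ell$.

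Under the conditions of Proposition 3.1(ii), GS therefore returns a nonzero value with probability at most $\delta+NN'\ell/c$. Under those of Proposition 5.1 the bound is $\delta+N^{1/\alpha}N'\ell/c$. When these bounds are small, the second run is still unbiased, but it typically reports zero for both the probability and its variance.

Under the gap condition of Proposition 2.1, good levels can still be learned cheaply. It is enough to discard each population once it has been used to set a level. This is the familiar device of using independent data for each adaptive choice.

**Algorithm 6.1** (Level selection with restarts) The input is $N=ns$. Start with $k=0$.

1. *Fresh run.* Run Algorithm 2.1 with the levels $\gamma_1,\dots,\gamma_k$, using new random numbers.
2. *Next level.* If generation $k$ has fewer than $n$ particles, go to Step 3. Otherwise let $\gamma_{k+1}$ be its $n$-th largest score. If $\gamma_{k+1}<\gamma$, increase $k$ and return to Step 1.
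3. *Estimation.* Return $\widehat\ell_{\rm GS}$ from one more fresh run with $\gamma_1,\dots,\gamma_k$.

**Proposition 6.1** (Efficiency with restarts) *Assume $(\mathrm G_\beta)$ with $a(\beta)^2<s$. There is $C=C(s,\beta)$ such that, with probability at least $1-CL^2/N$, Algorithm 6.1 reaches Step 3 after at most $L+1$ runs, with balanced levels for which the final estimator is conditionally unbiased with relative variance at most $CL/N$.*

*Proof* Suppose that $\gamma_1,\dots,\gamma_k$ are balanced. Choose $u_-<u_+$ with $s^{k+1}\ell(u_-)=5/4$ and $s^{k+1}\ell(u_+)=3/4$. Both exceed $\gamma_k$, since $5/(4s)<3/4$. The counts $N_k(u_-)$ and $N_k(u_+)$ have means $5n/4$ and $3n/4$. By Proposition 2.1 and Chebyshev's inequality, $N_k(u_-)\ge n>N_k(u_+)$ except with probability $O((k+1)/N)$. In that case $\gamma_{k+1}\in[u_-,u_+)$, so it too is balanced.

A balanced $\gamma_{L+1}$ exceeds $\gamma$. Hence it suffices to sum the failure probabilities over $k\le L$. On stopping we have $s^k\ell\ge s^k\ell(\gamma_{k+1})\ge3/(4s)$, and Proposition 2.1 gives the claims about the final estimator. □

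For $\lambda=1$ and small fixed $\beta$, Example 5.1 thus requires order $1/\ell$ particles in Algorithm 2.2, but only $O(\ln^2(1/\ell))$ per run in Algorithm 6.1. Neither algorithm is told the levels.

## 7 Conclusions and open problems

Setting the levels from the particles that go on to cross them can remove almost the whole advantage of splitting over crude Monte Carlo. This happens for ADAM with a standard Gibbs sampler, and no fixed spectral gap rules it out for general kernels. Under a fixed Doeblin condition, the worst-case sample size is $\ell^{-\alpha}$ up to logarithms. Of the three branching rules considered, the chain rule of Botev and Kroese has the smallest exponent for every $\lambda$. These are worst-case statements for a fixed splitting factor, and they do not say how often the effect arises in applications.

Two questions remain. First, we have not optimized the power of the logarithm in Corollary 5.1. When $a(\lambda)<1$, it would be of interest to know whether $O(\ln(1/\ell))$ particles suffice. Second, our lower bounds do not cover a single Metropolis step whose proposal is independent of the level, which is the setting of Cérou and Guyader (2016). We do not know whether a similar separation occurs there.
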